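# Maximum-Likelihood Inertial Navigation Is a Convex Problem at Every Horizon under Uniform Observability and Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers optimal estimation of position, velocity and attitude from sampled inertial data and any combination of eight aiding modalities, including GPS, landmarks, bearings and Pitot tubes. The maximum-likelihood problem is nonconvex, because the attitude lies on SO(3) and the readings multiply the state. For bias-free sensors and a motion in a known bounded region, we prove that an explicit semidefinite program with two small blocks per sample solves it exactly. The hypotheses are uniform observability of the nonlinear system, with bearings counted as lines of sight, and noise below a threshold at each sample. The threshold does not depend on the length of the record, and the linear time-varying embedding of the system need not be observable. For arbitrary noise, the gap between the convex and maximum-likelihood estimates decays exponentially with the distance to the nearest sample above the threshold. Biases with a sufficiently small known bound are covered by a second-order relaxation, provided that the linearized model with bias states is also uniformly observable.

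## I. Introduction

An aided Inertial Navigation System (INS) recovers the motion of a vehicle by combining an Inertial Measurement Unit (IMU) with sensors such as GPS receivers, cameras and airspeed probes. The usual benchmark of accuracy is the Maximum-Likelihood (ML) trajectory, whose end point is Mortensen's minimum-energy estimate [2]. Practical smoothers search for it by local iterations [3], which need an initial guess and may stop at a local minimum. Minimum-energy filters on Lie groups approximate it by a local expansion [4].

Nonlinear observers offer global guarantees instead. Benahmed, Hamel and Berkane [1] embed the INS and eight kinds of sensors in a Linear Time-Varying (LTV) system on $\mathbb R^{15}$. When this system is uniformly observable, they obtain an almost globally stable observer; see also [5]. They note two costs of the embedding. The attitude constraint is dropped, so more excitation may be needed than the physical problem requires. The reformulation also alters the noise, so their Kalman filter does not maximize the likelihood. They propose virtual outputs to reduce the first cost. It is natural to ask whether a global method must pay either.

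Convex relaxation is a third approach. Semidefinite Programs (SDPs) are exact at low noise for pose synchronization [6], for a general class of quadratic programs [7], for structured total least squares [8] and for camera pose estimation [9]. The admissible noise in these results depends on the instance. Thresholds that remain useful as the problem grows are known for synchronization on complete graphs [10], whereas a navigation record is a chain. Rai et al. [11] recently expressed IMU pre-integration by quadratic constraints and added redundant constraints to tighten its relaxation. To our knowledge, no a priori exactness guarantee that is uniform in the record length has been given for inertial navigation.

The central contribution of this paper is such a guarantee for the whole sensor class of [1]. Consider a bounded, uniformly observable motion with bias-free sensors. If the noise stays below a fixed threshold, one explicit SDP returns the ML trajectory for a record of any length beyond a fixed window. Observability is required only on $\mathbb R^6\times\mathrm{SO}(3)$, so both costs of the embedding disappear. Samples above the threshold, however large, affect exactness only locally in time. This yields a sliding-window observer that is exponentially close to the optimal estimate. A second theorem treats small unknown biases under an additional linearized observability condition.

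The relaxation is of the sparse moment type [12], [13], and the proof has three ingredients.

1. Every model in [1] can be written as an equation that is affine in the reading and affine in the state. This gives a continuum of virtual-output inequalities, similar to the quadratic constraints of robust control [14], which together form one linear matrix inequality.
2. A single cross-product identity, of the kind used in [1, Remark 1] and [16], restores the observability lost in the embedding. This rests on the classical fact that gravity reduces the ambiguity of an INS to yaw and translation [15].
3. A cut-and-paste argument inside the SDP, iterated by Widman's hole-filling method [17], localizes the relaxation error. Robust stability and turnpike properties are known for the nonconvex estimator itself [18], [19]. The new point is the comparison with a convex program.

## II. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $e_1,e_2,e_3$ for the coordinate vectors of $\mathbb R^3$, and $[u]_\times$ for the matrix of $u\times(\cdot)$. A matrix $X\in\mathbb R^{3\times5}$ is identified with $x=\mathrm{vec}(X)\in\mathbb R^{15}$. The set of such matrices whose last three columns form a rotation is $\mathcal M=\mathbb R^6\times\mathrm{SO}(3)$. True values carry the superscript $\circ$.

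The letters $K$ and $c$ denote positive constants that may change from line to line. All constants depend only on the *fixed data* $h,\|g\|,q,\rho,\rho_1,L,\mu,\gamma,\kappa$ introduced below. They do not depend on the horizon $N$, on the measurements or on the particular motion.

## III. Problem Formulation

The vehicle obeys

$$\dot p=v,\qquad \dot v=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times, \tag{1}$$

where $g=\|g\|e_3\ne0$. As in [1], put $Z=R^\top$ and use the body-frame state

$$X=Z\,[\,p,\ v,\ I_3\,]=[\,p^{\mathcal B},\ v^{\mathcal B},\ Z\,]\in\mathcal M .$$

Integrating (1) over a sampling period $h$ gives, without approximation,

$$G_kX_{k+1}-X_kF-[\,\pi_k,\ \nu_k,\ 0_{3\times3}\,]=0. \tag{2}$$

Here $G_k=R_k^\top R_{k+1}$, $\pi_k$ and $\nu_k$ are the pre-integrated IMU increments [3]. The matrix $F\in\mathbb R^{5\times5}$ is defined by

$$XF=[\,p^{\mathcal B}+hv^{\mathcal B}+\tfrac{h^2}{2}Zg,\ \ v^{\mathcal B}+hZg,\ \ Z\,].$$

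*Step* $k$ runs from sample $k$ to sample $k+1$, for $0\le k<N$. At its end, at most $q$ readings from Table I are taken. Their types and known parameters $r,p_\ell,w,l$ may change freely with $k$. The parameters have norm at most $\rho$, where $\rho\ge1$ is arbitrary but fixed.

**Table I.** The aiding modalities of [1].

| Sensor | Reading $m$ | Equation |
|---|---|---|
| Vector | $R^\top r$ | $Zr-m=0$ |
| Landmark | $R^\top(p_\ell-p)$ | $Zp_\ell-p^{\mathcal B}-m=0$ |
| Bearing | unit vector along $R^\top(p_\ell-p)$ | $m\times(Zp_\ell-p^{\mathcal B})=0$ |
| Body velocity | $R^\top v$ | $v^{\mathcal B}-m=0$ |
| Pitot tube | $w^\top R^\top v$ | $w^\top v^{\mathcal B}-m=0$ |
| GPS position | $p+Rl$ | $Zm-p^{\mathcal B}-l=0$ |
| GPS velocity | $v$ | $Zm-v^{\mathcal B}=0$ |
| Scalar attitude | $w^\top R^\top r$ | $w^\top Zr-m=0$ |

Let $\theta_k$ collect $G_k,\pi_k,\nu_k$ and the aiding readings of step $k$. Put $\xi_k=(x_k,x_{k+1})$ and $z_k=(\xi_k,\theta_k)$. Equation (2) and the equations of Table I together read

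$$\psi_k(\theta_k,\xi_k)=0,$$

where $\psi_k$ is affine in each of its two arguments separately.

A state $x_k\in\mathcal M$ is *admissible* if $\|p_k\|^2+\|v_k\|^2\le\rho^2$ and it is at distance at least $1/\rho$ from every landmark whose bearing is read at sample $k$. The true motion is assumed to satisfy these bounds with $\rho/2$ in place of $\rho$. Any two consecutive admissible states determine the noise-free readings $\theta_k=\Theta_k(x_k,x_{k+1})$. The maps $\Theta_k$ are smooth and uniformly Lipschitz on admissible pairs.

The data are

$$y_k=S_kz_k^\circ+n_k,\qquad S_kz_k:=\theta_k,$$

with arbitrary noise $n_k$. A prior on $x_0$ may be appended to $S_0$ and $y_0$ as one more reading. Given weights $\rho^{-1}I\preceq Q_k\preceq\rho I$, an *ML estimate* $\hat x$ is a global minimizer, over admissible sequences, of

$$\sum_{k=0}^{N-1}\ell_k(z_k),\qquad \ell_k(z)=(S_kz-y_k)^\top Q_k(S_kz-y_k), \tag{3}$$

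where $\theta_k=\Theta_k(x_k,x_{k+1})$. With the corresponding weights, (3) is the negative log-likelihood, up to a constant, for independent noise that is isotropic Langevin on $G_k$, von Mises–Fisher on bearings and Gaussian on the other readings.

Along the true motion, the LTV embedding has the transition map

$$\phi(j,a):U\mapsto Z_j^\circ Z_a^{\circ\top}UF^{j-a}.$$

Its output matrix $C_j$ is the linear part, in $x_{j+1}$, of the equations of Table I at the true readings. Its Gramian is

$$W(a,L)=\sum_{j=a}^{a+L-1}\phi(j+1,a)^\top C_j^\top C_j\,\phi(j+1,a).$$

**Definition 1 (Uniform observability on $\mathcal M$).** The motion is uniformly observable on $\mathcal M$, with constants $L$ and $\mu>0$, if for $0\le a\le N-L$,

$$(x-x_a^\circ)^\top W(a,L)(x-x_a^\circ)\ge\mu\|x-x_a^\circ\|^2\qquad\forall x\in\mathcal M. \tag{4}$$

The sampled form of the hypothesis of [1] asks for (4) on all of $\mathbb R^{15}$. Condition (4) concerns only the physical system. Propagate $x$ with the true IMU increments. Each sensor other than a bearing then contributes to the left side exactly the squared difference between its predicted and true readings. A bearing contributes the squared distance from the landmark to the line of sight drawn from the propagated pose.

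## IV. Main Results

### A. Proposed Convex Estimator

Let $f_k$ be the vector of polynomials consisting of:

- $\psi_k$, $\ G_k^\top G_k-I_3$, and $\|m\|^2-1$ for each bearing;
- $Z^\top Z-I_3$ and $Ze_1\times Ze_2-Ze_3$, for both states of the step.

Let $\chi_k$ consist of:

- $\rho^2-\|p^{\mathcal B}\|^2-\|v^{\mathcal B}\|^2$, for both states;
- $m^\top(Zp_\ell-p^{\mathcal B})-1/\rho$, for each bearing;
- $\rho_1^2-\|z_k\|^2$, with $\rho_1$ large enough that this bound is redundant.

All these polynomials have degree at most two. The constraints of (3) are exactly $z_k\in\mathcal Z_k:=\{f_k=0,\ \chi_k\ge0\}$.

Let $\gamma$ bound the norm of $\partial\psi_k/\partial\theta$ on $\mathcal Z_k$, for every $k$. Since $\psi_k$ is affine in $\theta$, every *virtual reading* $\eta$ satisfies

$$\|\psi_k(\eta,\xi_k)\|^2\le\gamma^2\|\eta-\theta_k\|^2\qquad\text{on }\mathcal Z_k.$$

The left side is the squared residual of the LTV model built from $\eta$. For fixed $\eta$, both sides are quadratic in $z_k$.

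A linear functional $\mathcal L$ on the polynomials in $z_k$ of degree at most $2d$ is *feasible of order $d$* if $\mathcal L(1)=1$ and

$$
\begin{aligned}
\mathcal L(P^2)&\ge0 &&(\deg P\le d),\\
\mathcal L(P^2\chi_k)&\ge0 &&(\deg P\le d-1),\\
\mathcal L(Pf_k)&=0 &&(\deg P\le 2d-2),
\end{aligned}
$$

$$\mathcal L\|\psi_k(\eta,\xi_k)\|^2\le\gamma^2\,\mathcal L\|\eta-\theta_k\|^2\qquad\forall\eta. \tag{5}$$

Evaluation at any point of $\mathcal Z_k$ is feasible. Condition (5) says that a quadratic polynomial in $\eta$, with coefficients linear in $\mathcal L$, is nonnegative. It is therefore a single linear matrix inequality.

Consecutive steps share a state. Their disagreement about it is

$$\Delta_k=\sum_{|\alpha|\le2d}\big|\mathcal L_{k-1}(x_k^\alpha)-\mathcal L_k(x_k^\alpha)\big|,\qquad \Delta_0=\Delta_N=0 .$$

For any fixed $\kappa>0$, the estimator solves

$$\min_{\mathcal L_0,\dots,\mathcal L_{N-1}\ \text{feasible}}\ \ \sum_{k=0}^{N-1}\mathcal L_k(\ell_k)+\kappa\sum_{k=1}^{N-1}\Delta_k \tag{6}$$

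and returns $\bar x_k=\mathcal L_k(x_k)$ for $k<N$, and $\bar x_N=\mathcal L_{N-1}(x_N)$. Both (3) and (6) attain their minima, by compactness.

Problem (6) is an SDP of size linear in $N$. For $d=1$, a step with $n_y$ scalar aiding readings has two semidefinite blocks, of orders $46+n_y$ and $16+n_y$.

**Theorem 1.** Let $d=1$ and suppose that (4) holds. There are constants $L'$, $\varepsilon>0$, $K$ and $\lambda\in(0,1)$, depending only on the fixed data, with the following property. Take any $N\ge L'$, any data, any ML estimate $\hat x$ and any minimizer $(\mathcal L_k)$ of (6). Put

$$\tau_k=\min\{\,|k-j|:\ \|n_j\|>\varepsilon\,\},\qquad\min\emptyset=\infty .$$

**(a)** The ML estimate satisfies $\|\hat x_k-x_k^\circ\|^2\le K\sum_j\lambda^{|k-j|}\|n_j\|^2$.

**(b)** The convex estimate satisfies

$$\|\mathcal L_k(z_k)-\hat z_k\|^2\le\mathcal L_k\|z_k-\hat z_k\|^2\le K\lambda^{\tau_k}.$$

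If (6) is posed only on the steps $k_0,\dots,N-1$, this bound holds with $\min(\tau_k,k-k_0)$ in place of $\tau_k$, where $\hat x$ is still an ML estimate for the whole record.

**(c)** If $\|n_j\|\le\varepsilon$ for every $j$, then the ML estimate is unique, and the unique minimizer of (6) is evaluation at it. The same holds if the constraints $\Delta_k=0$ are imposed.

*Proof:* Combine Lemmas 2 and 3 below. ∎

Part (a) is a stability bound of a known type [18], needed for the other two parts. In (c), the total noise energy may grow linearly with $N$. The value of (6) is always a lower bound for (3), so exactness can be checked on given data without knowing $\varepsilon$. A grossly wrong prior counts as one sample above the threshold, and (b) shows that its effect fades exponentially.

**Corollary 1.** Assume the hypotheses of Theorem 1.

1. If all $\|n_j\|\le\varepsilon$, solving (6) on the last $T$ steps gives $\|\bar x_N-\hat x_N\|^2\le K\lambda^{T}$.
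2. Suppose that $\mathbb P(\|n_j\|>t)\le2e^{-t^2/\sigma^2}$ for all $j$ and $t>0$. Then (6) is exact with probability at least $1-2Ne^{-\varepsilon^2/\sigma^2}$. Moreover, for every $N\ge L'$ and every $k$,
$$\mathbb E\|\bar x_k-\hat x_k\|^2\le Ke^{-\varepsilon^2/\sigma^2}.$$

*Proof:* The first claim is (b) with $k=N-1$. The probability bound follows from (c) and a union bound. For the last claim, take expectations in $\lambda^{\tau_k}\le\sum_j\lambda^{|k-j|}\mathbf 1\{\|n_j\|>\varepsilon\}$. ∎

### B. Structural Uniform Observability

Under (4), the LTV embedding may have unobservable directions. One indefinite quadratic form controls all of them. For $E\in\mathbb R^{3\times3}$, define

$$\Gamma(E)=E_{31}^2+E_{32}^2+(E_{11}-E_{22})^2+(E_{12}+E_{21})^2-\|Ee_3\|^2 .$$

Direct expansion shows that, for $Z^*\in\mathrm{SO}(3)$ and any $Z\in\mathbb R^{3\times 3}$,

$$
\begin{aligned}
\Gamma\big(Z^{*\top}(Z-Z^*)\big)={}&\|Ze_1\|^2+\|Ze_2\|^2-\|Ze_3\|^2-1\\
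&-2(Z^*e_3)^\top(Ze_1\times Ze_2-Ze_3).
\end{aligned}\tag{7}
$$

The right side is a linear combination of entries of $f_k$, so every feasible functional annihilates it.

**Lemma 1.** Suppose that (4) holds. There are $L'\ge L$ and $K,K_0>0$ such that, for $0\le a\le N-L'$ and every $u=\mathrm{vec}[U_p,U_v,U_Z]\in\mathbb R^{15}$,

$$\|u\|^2\le K\,u^\top W(a,L')\,u+K_0\,\Gamma(Z_a^{\circ\top}U_Z).$$

*Proof:* See Appendix B. ∎

**Definition 2.** The relaxation is *coercive* if there are $L'$ and $r_0,c>0$ with the following property. Take any block of steps $a,\dots,a'$ of length at least $L'$, any admissible states $x_j^*$ within $r_0$ of $x_j^\circ$ on that block, and any feasible functionals. Then

$$c\sum_{j=a}^{a'}\mathcal L_j\|z_j-z_j^*\|^2\le\sum_{j=a}^{a'}\mathcal L_j\|S_j(z_j-z_j^*)\|^2+\sum_{j=a+1}^{a'}\Delta_j. \tag{8}$$

It suffices to check (8) on blocks of exactly $L'$ steps. A longer block can be covered by such blocks with each step used at most twice.

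**Lemma 2.** If (4) holds, the relaxation of order one is coercive.

*Proof:* See Appendix C. ∎

**Lemma 3.** A coercive relaxation of order one or two satisfies conclusions (a)–(c) of Theorem 1.

*Proof:* See Appendix D. ∎

**Remark 1.** The bounded region may be a tube around an unbounded route. Measure positions at sample $k$ from a known origin $o_k$ with $\|o_{k+1}-o_k\|\le\rho$. This adds $-Z(o_{k+1}-o_k)$ to the first column of $XF$. The proofs of Lemmas 1–3 use the form of $F$ only through (11), which remains true.

### C. Biased Sensors

Append to the state a bias $b_k\in\mathbb R^{n_b}$. It acts on the readings through known Jacobians $\Lambda_k$ with $\|\Lambda_k\|\le\rho$, as in first-order bias correction [3]. Set

$$S_kz_k=(\theta_k+\Lambda_kb_k,\ \ b_{k+1}-b_k).$$

The second component of $y_k$ is zero. Thus (3) includes a random-walk prior on the bias, and $n_k$ includes its true increments.

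Admissible biases satisfy $\|b\|\le\beta$, and the true ones satisfy $\|b^\circ_k\|\le\beta/2$. We add $\beta^2-\|b\|^2$ to $\chi_k$ for both states. In $z_k$, in $\Delta_k$, in Definition 2 and in Lemma 3, the state now means $(x,b)\in\mathcal M\times\mathbb R^{n_b}$.

**Theorem 2.** Suppose that (4) holds. Suppose also that the linearized model is uniformly observable: on every block of $L$ steps, the differential $\mathcal D$ at the truth of the map from state sequences to $(S_jz_j)_j$ satisfies

$$\|\mathcal Du\|^2\ge\mu\|u\|^2\quad\text{for all tangent vectors }u. \tag{9}$$

Then there is $\beta_0>0$, depending only on the fixed data and $n_b$, such that for $0<\beta\le\beta_0$ the conclusions of Theorem 1 hold for the relaxation of order $d=2$. The constants may depend on $\beta$ and $n_b$, but not on $N$.

*Proof:* See Appendix E. ∎

## V. Application: Inertial Navigation Using GPS and a Single Landmark

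Consider the benchmark of [1]. At every sample, the GPS position (with zero lever arm) and the body-frame position of one fixed landmark $p_\ell$ are read. For $d=1$, the two blocks per step have orders 52 and 22.

**Lemma 4.** Let $L\ge3$ and $c_0>0$. Suppose that any $L$ consecutive samples include one with

$$\|e_3\times(p_\ell-p_k^\circ)\|\ge c_0 .$$

Then (4) holds, with $\mu$ depending only on $h,\|g\|,\rho,L,c_0$.

*Proof:* See Appendix F. ∎

The vehicle only has to be regularly away from the vertical line through the landmark. The condition in [1, Lemma 2] asks the relative position to excite both horizontal directions.

In particular, Theorem 1 covers a vehicle hovering off that line, although the LTV embedding is then unobservable. Indeed, choose $E\ne0$ with $Eg=E(p_\ell-p^\circ)=0$. Then $Z_a^\circ[Ep_\ell,0,E]$ lies in the kernel of $W(a,L)$ for every $L$.

## VI. Conclusion

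For the sensor class of [1], bounded and uniformly observable motions admit an explicit convex estimator that coincides with the ML estimator below a noise threshold independent of the horizon. Larger noise affects this agreement only locally in time.

The constants have not been optimized and depend on the sampling period. No numerical study is reported, so the practical size of the threshold remains to be measured. The result for biased sensors needs a small known bound on the biases, and it is left open whether order two suffices without it.

## Appendix

### A. Two Auxiliary Lemmas

Both lemmas hold for $d\in\{1,2\}$, with or without biases. Given a reference point $z^*\in\mathcal Z_k$, write $\delta z=z-z^*$, and similarly for its components.

The identity

$$4\rho_1^2-\|\delta z\|^2=2(\rho_1^2-\|z\|^2)+2(\rho_1^2-\|z^*\|^2)+\|z+z^*\|^2$$

shows that $\mathcal L\|\delta z\|^2\le4\rho_1^2$ for every feasible $\mathcal L$. For $d=2$, multiply this identity, and its analogue for $b$, by a positive semidefinite quadratic form $P$ in $\delta z$. This gives

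$$\mathcal L(P\|\delta z\|^2)\le4\rho_1^2\,\mathcal L P,\qquad \mathcal L(P\|\delta b\|^2)\le4\beta^2\,\mathcal L P. \tag{10}$$

**Lemma 5.** Let $\mathcal L$ be feasible and put $s=\mathcal L\|\delta z\|^2$.

1. One has $\|\mathcal L\delta z\|^2\le s$, and $|\mathcal L(\delta z^\alpha)|\le Ks$ for $2\le|\alpha|\le2d$.
2. The vector $\mathcal L\delta z$ is within $Ks$ of the tangent space $T^*$ of the graph of $\Theta_k$ at $z^*$.

*Proof:* The first part follows from the Cauchy–Schwarz inequality for $\mathcal L$. For $d=2$ we also use $\mathcal L\|\delta z\|^4\le Ks$, which follows from (10).

For the second part, note that $\ker Df_k(z^*)=T^*$. Indeed, the linearization of $Z^\top Z=I_3$ makes both state variations tangent to $\mathcal M$. The linearizations of $\psi_k=0$ and $\|m\|^2=1$ then determine $\delta\theta$ uniquely. For a bearing, this uses that $Zp_\ell-p^{\mathcal B}$ is a nonzero multiple of $m$.

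Thus $Df_k$ has constant rank for each of the finitely many lists of sensor types. The parameters and $z^*$ range over a compact set, so $\mathrm{dist}(u,T^*)\le K\|Df_k(z^*)u\|$ for all $u$. Finally,

$$0=\mathcal Lf_k=Df_k(z^*)\,\mathcal L\delta z+\mathcal Lf_k^{(2)}(\delta z),$$

where $f_k^{(2)}$ is the quadratic part of $f_k$. The last term has norm at most $Ks$. ∎

The next lemma is the chain case of the decomposition of sparse positive semidefinite matrices [20].

**Lemma 6.** Let $A_j(\delta z_j)$, $a\le j\le a'$, be quadratic forms of norm at most $K$, centred at an admissible sequence. Suppose that their sum is positive semidefinite, with consecutive forms sharing a state. Then any feasible functionals satisfy

$$\sum_{j=a}^{a'}\mathcal L_jA_j\ge-K\sum_{j=a+1}^{a'}\Delta_j .$$

*Proof:* Put $V_a=V_{a'+1}=0$. For $a<j\le a'$, let $V_j(u)$ be the infimum of $\sum_{i<j}A_i$ subject to $\delta x_j=u$.

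Setting all earlier variables to zero gives $V_j(u)\le K\|u\|^2$. Setting all later variables to zero and using positivity of the sum gives $V_j(u)\ge-K\|u\|^2$. A finite partial infimum of a quadratic form is a quadratic form, so $V_j$ is one, with bounded coefficients.

By construction, $A_j+V_j(\delta x_j)-V_{j+1}(\delta x_{j+1})\succeq0$ for each $j$. Apply $\mathcal L_j$ and sum, using $|(\mathcal L_j-\mathcal L_{j-1})V_j(\delta x_j)|\le K\Delta_j$. ∎

### B. Proof of Lemma 1

Write $D=Z_a^{\circ\top}[U_p,U_v,U_Z]=[D_p,D_v,E]$. For any $3\times5$ matrix $D'$, let $|D'|_j$ be the seminorm of $\mathrm{vec}(Z_j^\circ D')$ defined by $W(j,L)$. Then $|D'|_j\le K\|D'\|$.

Let $\mathcal P$ be the subspace of $3\times5$ matrices whose last block has the form

$$\begin{bmatrix}\alpha_1&-\alpha_2&0\\ \alpha_2&\alpha_1&0\\0&0&0\end{bmatrix}.$$

Suppose that $D'\in\mathcal P$ has $\alpha_1\ne0$, and put $t=-2\alpha_1/(\alpha_1^2+\alpha_2^2)\neq0$. Then $(1+t\alpha_1)^2+(t\alpha_2)^2=1$, so $X_j^\circ+tZ_j^\circ D'\in\mathcal M$. By (4), homogeneity and continuity,

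$$|D'|_j\ge\sqrt\mu\,\|D'\|\qquad\text{for all }D'\in\mathcal P .$$

Take $L'=L+i$, with $i\ge1$ to be chosen, and put $\mathcal E^2=u^\top W(a,L')u$. Both $|D|_a$ and $|DF^i|_{a+i}$ are at most $\mathcal E$. The constants below do not depend on $i$.

Since $DF^i=[D_p+ihD_v+\tfrac{i^2h^2}{2}Eg,\ D_v+ihEg,\ E]$, we have

$$\big\|DF^i-\tfrac{i^2h^2}{2}[\,Eg,\ 0,\ 0_{3\times 3}\,]\big\|\le Ki\|D\|. \tag{11}$$

The matrix $[Eg,0,0_{3\times3}]$ belongs to $\mathcal P$. Hence $\sqrt\mu\,\tfrac{i^2h^2}{2}\|Eg\|\le\mathcal E+Ki\|D\|$, which gives

$$\|Ee_3\|\le K(\mathcal E+\|D\|/i).$$

Let $D'$ be the orthogonal projection of $D$ onto $\mathcal P$. Then

$$
\begin{aligned}
\|D-D'\|^2&=\|Ee_3\|^2+E_{31}^2+E_{32}^2+\tfrac12(E_{11}-E_{22})^2+\tfrac12(E_{12}+E_{21})^2\\
&\le\Gamma(E)+2\|Ee_3\|^2 .
\end{aligned}
$$

Also $\sqrt\mu\|D'\|\le|D'|_a\le\mathcal E+K\|D-D'\|$. Therefore, for some $K_0>0$,

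$$\|D\|^2\le K\mathcal E^2+\tfrac{K_0}{2}\|D-D'\|^2\le K\mathcal E^2+\tfrac{K_0}{2}\Gamma(E)+\frac{K}{i^2}\|D\|^2 .$$

Choose $i$ so that $K/i^2\le1/2$, and note that $\|D\|=\|u\|$. ∎

### C. Proof of Lemma 2

Consider a block of $L'$ steps starting at $a$. Let $H_j(\theta)$ be the linear part of $\xi\mapsto\psi_j(\theta,\xi)$. For arbitrary $\delta x_a,\dots,\delta x_{a+L'}\in\mathbb R^{15}$,

$$H_j(\theta_j^\circ)\delta\xi_j=\big(G_j^\circ\,\delta X_{j+1}-\delta X_jF,\ \ C_j\,\delta x_{j+1}\big).$$

Put $\mathcal R=\sum_j\|H_j(\theta_j^\circ)\delta\xi_j\|^2$. Variation of constants gives $\|\delta x_j-\phi(j,a)\delta x_a\|^2\le K\mathcal R$. Consequently,

$$\delta x_a^\top W(a,L')\,\delta x_a\le K\mathcal R,\qquad \sum_j\|\delta\xi_j\|^2\le K(\|\delta x_a\|^2+\mathcal R).$$

By Lemma 1, there are $K_1,K_2>0$ such that

$$2\sum_j\|\delta\xi_j\|^2\le K_1\mathcal R+K_2\,\Gamma(Z_a^{\circ\top}\delta Z_a).$$

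Replacing the true sequence by $x^*$ changes the quadratic form on the right by $O(r_0)$ in norm. For small $r_0$ we obtain the following inequality between quadratic forms:

$$\sum_j\|\delta\xi_j\|^2\le K_1\sum_j\|H_j(\theta_j^*)\delta\xi_j\|^2+K_2\,\Gamma(Z_a^{*\top}\delta Z_a). \tag{12}$$

Now take $\delta z_j=z_j-z_j^*$ and apply Lemma 6 to (12). By (7), $\mathcal L_a$ annihilates the term in $\Gamma$. Since $\psi_j(\theta_j^*,\xi_j^*)=0$, we have $H_j(\theta_j^*)\delta\xi_j=\psi_j(\theta_j^*,\xi_j)$. Thus (5), with $\eta=\theta_j^*$, gives

$$\sum_j\mathcal L_j\|\delta\xi_j\|^2\le K_1\gamma^2\sum_j\mathcal L_j\|\delta\theta_j\|^2+K\sum_{j>a}\Delta_j .$$

Adding $\sum_j\mathcal L_j\|\delta\theta_j\|^2$ to both sides proves (8). ∎

### D. Proof of Lemma 3

The argument is the same with or without biases. We use the following iteration twice. If nonnegative numbers satisfy $M_t\le K(M_{t+1}-M_t+Y_t)$ for $L'\le t<T$, then, with $\lambda=K/(K+1)$,

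$$M_{L'}\le\lambda^{T-L'}M_T+\sum_{t=L'}^{T-1}\lambda^{t-L'+1}Y_t. \tag{13}$$

Quantities with indices outside the record are set to zero. Until the final step, the constants $K$ and $c$ do not depend on $\varepsilon\le1$.

**Step 1: Stability of the ML estimate.** Fix $k$ and $t\ge L'$. Put

$$u_j=\|\hat x_j-x_j^\circ\|^2,\qquad M_t=\sum_{|j-k|\le t}u_j,\qquad Y_t=\sum_{|j-k|\le t+1}\|n_j\|^2 .$$

Replace $\hat x_j$ by $x_j^\circ$ for $|j-k|\le t$. The new sequence is admissible. The affected steps form the block $I=[k-t-1,k+t]\cap[0,N-1]$, which has at least $L'$ steps. Optimality of $\hat x$ and the Lipschitz bound on $\Theta_j$ give

$$\sum_{j\in I}\ell_j(\hat z_j)\le K(Y_t+u_{k-t-1}+u_{k+t+1}).$$

Moreover, $\|S_j(\hat z_j-z_j^\circ)\|^2\le K\ell_j(\hat z_j)+2\|n_j\|^2$. Apply (8) with $x^*=x^\circ$ and with $\mathcal L_j$ equal to evaluation at $\hat z_j$. This yields $M_t\le K(M_{t+1}-M_t+Y_t)$.

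Since $u_k\le M_{L'}$ and $M_T\le KT$, letting $T\to\infty$ in (13) proves (a). Taking instead $L'\le T<\tau_k$ gives $u_k\le K\varepsilon^2+KT\lambda^T$.

It follows that there are $K_3$, independent of $\varepsilon$, and $T_0=T_0(\varepsilon)$ such that every step $j$ with $\tau_j\ge T_0$ satisfies

$$\|n_j\|\le\varepsilon,\qquad\|\hat z_j-z_j^\circ\|\le K_3\varepsilon .$$

Call these steps *good*. Choose $\varepsilon$ so small that $K_3\varepsilon\le r_0$ and that the estimated states of good steps are admissible with a fixed margin.

From now on, $\delta z_j=z_j-\hat z_j$ and $s_j=\mathcal L_j\|\delta z_j\|^2$, where $(\mathcal L_j)$ minimizes (6).

**Step 2: Removing the first-order terms.** For a good step $j$, consider the function $\ell_j(x,x',\Theta_j(x,x'))$ on the product of the two state manifolds. Let $\zeta_j$ and $\zeta_j'$ be its partial gradients at $(\hat x_j,\hat x_{j+1})$. Their norms are at most $K\varepsilon$, because $\|S_j\hat z_j-y_j\|\le K\varepsilon$.

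The inequality constraints on these states are inactive. Optimality of $\hat x$ therefore gives $\zeta_{j-1}'+\zeta_j=0$ for consecutive good steps. It also gives $\zeta_0=0$ if step $0$ is good, and $\zeta_{N-1}'=0$ if step $N-1$ is good.

Define

$$\tilde\ell_j=\ell_j-\ell_j(\hat z_j)-\zeta_j^\top\delta x_j-\zeta_j'^\top\delta x_{j+1}.$$

This polynomial equals $(S_j\delta z_j)^\top Q_j(S_j\delta z_j)$ plus a linear form in $\delta z_j$. The linear form has norm at most $K\varepsilon$ and vanishes on the tangent space of the graph of $\Theta_j$. By Lemma 5, every feasible $\mathcal L$ satisfies

$$c\,\mathcal L\|S_j\delta z_j\|^2-K\varepsilon\,\mathcal L\|\delta z_j\|^2\le\mathcal L\tilde\ell_j\le K\,\mathcal L\|\delta z_j\|^2. \tag{14}$$

**Step 3: Rounding.** Let $j$ be a good step, and let $x$ be either of its two states, with ML value $\hat x$. We claim that some admissible $\tilde x$ satisfies

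$$\|\tilde x-\hat x\|^2\le Ks_j,\qquad|\mathcal L_j(x^\alpha)-\tilde x^\alpha|\le Ks_j\quad(|\alpha|\le2d). \tag{15}$$

By Lemma 5, $\mathcal L_j\delta x$ has norm at most $\sqrt{s_j}$ and is within $Ks_j$ of a tangent vector at $\hat x$. If $s_j$ is below a small constant, let $\tilde x$ be the image of that vector under the exponential map. It is admissible because of the margin. Otherwise, let $\tilde x=\hat x$.

In both cases, $\|\tilde x-\mathcal L_jx\|\le Ks_j$ and $\|\tilde x-\hat x\|^2\le Ks_j$. Every monomial in $\delta x$ of degree between $2$ and $2d$ is $O(s_j)$, both under $\mathcal L_j$ and at $\tilde x$. Expanding $x^\alpha$ about $\hat x$ proves (15).

**Step 4: Cutting and pasting.** Fix a step $k$ and $L'\le t<\tau_k-T_0$. Put

$$[a,a']=[k-t,k+t]\cap[0,N-1],\qquad \bar s=s_{k-t-1}+s_{k+t+1}.$$

This block has at least $L'$ steps. Its steps and their neighbours in the record are good.

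Set $\tilde x_j=\hat x_j$ for $a<j\le a'$. Obtain $\tilde x_a$ by rounding $\mathcal L_{a-1}$, and $\tilde x_{a'+1}$ by rounding $\mathcal L_{a'+1}$. At an end of the record, use $\hat x_0$ or $\hat x_N$ instead.

Replace $\mathcal L_a,\dots,\mathcal L_{a'}$ by evaluation at the resulting points $\tilde z_j$. The new disagreements vanish inside the block. By (15), they are at most $K\bar s$ at its ends. Optimality in (6) gives

$$\sum_{j=a}^{a'}\big(\mathcal L_j\ell_j-\ell_j(\tilde z_j)\big)+\kappa\sum_{j=a}^{a'+1}\Delta_j\le K\bar s. \tag{16}$$

By Step 2, the first sum differs from $\sum_j(\mathcal L_j\tilde\ell_j-\tilde\ell_j(\tilde z_j))$ by

$$\sum_{j=a+1}^{a'}\zeta_j^\top(\mathcal L_j-\mathcal L_{j-1})x_j+\zeta_a^\top(\mathcal L_ax_a-\tilde x_a)+\zeta_{a'}'^\top(\mathcal L_{a'}x_{a'+1}-\tilde x_{a'+1}).$$

The end terms vanish at the ends of the record and are otherwise controlled by (15). The whole expression is therefore at most $K\varepsilon(\bar s+\sum_{j=a}^{a'+1}\Delta_j)$ in absolute value.

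By (14) and (15), $\sum_j\tilde\ell_j(\tilde z_j)\le K\bar s$. Substituting these bounds and the lower bound of (14) into (16) yields

$$c\sum_{j=a}^{a'}\mathcal L_j\|S_j\delta z_j\|^2+(\kappa-K\varepsilon)\sum_{j=a}^{a'+1}\Delta_j-K\varepsilon\sum_{j=a}^{a'}s_j\le K\bar s .$$

Apply (8) with $x^*=\hat x$ and fix $\varepsilon$ small enough. We conclude that

$$\sum_{|j-k|\le t}s_j\le K\,(s_{k-t-1}+s_{k+t+1}).$$

**Step 5: Conclusion.** Use (13) with $M_t=\sum_{|j-k|\le t}s_j$ and $Y_t=0$. For every finite $T$ with $L'\le T\le\tau_k-T_0$, it gives $s_k\le KT\lambda^T$. Increase $\lambda$ slightly to absorb the factor $T$. Together with the trivial bound $s_k\le K$ and Lemma 5, this proves (b) for the whole record.

If (6) starts at step $k_0$, Step 4 applies unchanged whenever $k-t>k_0$. This proves the second statement of (b).

If no sample exceeds the threshold, let $T\to\infty$. Then every $s_k$ vanishes, so $\mathcal L_k$ is evaluation at $\hat z_k$ by Lemma 5. The ML estimate and the minimizer of (6) were chosen arbitrarily, so both are unique. This minimizer has $\Delta_k=0$, and it remains the unique minimizer when those constraints are imposed. This proves (c). ∎

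### E. Proof of Theorem 2

By Lemma 3, it suffices to prove (8) on a block of $L'$ steps starting at $a$, with $L'$ from Lemma 1. Here $x$ denotes the 15 navigation coordinates only, and the constants do not depend on $\beta\le1$. Put $\delta z_j=z_j-z_j^*$, $s_j=\mathcal L_j\|\delta z_j\|^2$ and

$$Y=\sum_j\mathcal L_j\|S_j\delta z_j\|^2+\sum_{j>a}\Delta_j+\beta^2\sum_js_j .$$

We show that $\sum_js_j\le KY$, which gives (8) for small $\beta$.

For any entry $f$ of $f_j$, write $f=Df\,\delta z_j+f^{(2)}(\delta z_j)$, with derivatives taken at $z_j^*$. The polynomial $(Df\,\delta z_j)^2-(f^{(2)})^2$ is $f$ times a quadratic. Hence

$$\mathcal L_j\big((Df\,\delta z_j)^2\big)=\mathcal L_j\big((f^{(2)})^2\big). \tag{17}$$

**Equations that involve the readings.** Let $f_j'$ collect $\psi_j$, $G_j^\top G_j-I_3$ and the bearing normalizations. Put

$$A_j=\|S_j\delta z_j\|^2+\|Df_j'\,\delta z_j\|^2,\qquad A=\sum_jA_j .$$

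The quadratic part of $f_j'$ is a linear function of $\delta\theta_j\otimes\delta z_j$. Also $\|\delta\theta_j\|^2\le2\|S_j\delta z_j\|^2+K\|\delta b_j\|^2$. Products of positive semidefinite quadratic forms are sums of squares, so (17) and (10) give

$$\mathcal L_j\|Df_j'\delta z_j\|^2\le K\mathcal L_j\big(\|\delta\theta_j\|^2\|\delta z_j\|^2\big)\le K\mathcal L_j\|S_j\delta z_j\|^2+K\beta^2s_j .$$

Thus $\sum_j\mathcal L_jA_j\le KY$.

**The attitude constraint at the first sample.** Let $\underline A(\delta x_a,\delta b_a)$ be the minimum of $A$ over all its other variables. It is a bounded positive semidefinite quadratic form, and $A-\underline A\succeq0$. Lemma 6 gives $\mathcal L_a\underline A\le KY$.

The form $A$ controls the increments of $\delta b_j$, so $\sum_j\|\delta\theta_j\|^2\le K(A+\|\delta b_a\|^2)$. Furthermore, $H_j(\theta_j^*)\delta\xi_j$ differs from $D\psi_j\,\delta z_j$ by a bounded linear function of $\delta\theta_j$. Insert these facts into (12) and minimize over the other variables. We obtain the inequality of quadratic forms

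$$\|\delta x_a\|^2\le K\underline A+K\|\delta b_a\|^2+K_2\,\Gamma(Z_a^{*\top}\delta Z_a).$$

Multiply it by $\|\delta x_a\|^2$ and apply $\mathcal L_a$. The last term vanishes by (7). By (10),

$$\mathcal L_a\|\delta x_a\|^4\le K\mathcal L_a\underline A+K\beta^2s_a\le KY .$$

For $f^0=Z_a^\top Z_a-I_3$, equation (17) now gives $\mathcal L_a\|Df^0\delta x_a\|^2\le KY$.

**Linearized observability.** At the true sequence, the common kernel of $Df^0$ and the $Df_j'$ is the tangent space of the trajectories on the block. Indeed, in this kernel $\delta Z_a$ and every $\delta G_j$ are tangent to SO(3). The linearization of $G_jZ_{j+1}=Z_j$ then makes every $\delta Z_j$ tangent, and $\delta\theta_j$ is determined as in Lemma 5.

By constant rank and compactness, these differentials bound the distance to that tangent space uniformly. On the tangent space, (9) applies after covering the block by blocks of $L$ steps. Therefore

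$$A+\|Df^0\delta x_a\|^2\ge c\sum_j\|\delta z_j\|^2$$

when the derivatives are taken at the true sequence. For small $r_0$, the same holds at $z^*$ with a smaller $c$. Lemma 6 and the preceding bounds give $\sum_js_j\le KY$. ∎

### F. Proof of Lemma 4

Let $x\in\mathcal M$ and write $Z_a^{\circ\top}(X-X_a^\circ)=[D_p,D_v,E]$, so that $I_3+E\in\mathrm{SO}(3)$. Put $D_p(i)=D_p+ihD_v+\tfrac{i^2h^2}{2}Eg$. The left side of (4) is

$$\mathcal E^2=\sum_{i=1}^{L}\Big(\|Ep_\ell-D_p(i)\|^2+\|Ep_{a+i}^\circ-D_p(i)\|^2\Big).$$

A quadratic polynomial in $i$ is determined by three values. The landmark terms therefore give

$$\|Eg\|+\|D_v\|+\|D_p-Ep_\ell\|\le K\mathcal E .$$

Choose $i$ such that $u=p_\ell-p_{a+i}^\circ$ satisfies $\|e_3\times u\|\ge c_0$. Subtracting the two residuals at that sample gives $\|Eu\|\le2\mathcal E$. Rotations preserve cross products, so

$$E(e_3\times u)=Ee_3\times(I_3+E)u+e_3\times Eu,$$

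and this vector has norm at most $K\mathcal E$.

The vectors $e_3$, $u$ and $e_3\times u$ are bounded and have determinant at least $c_0^2$. Hence $\|E\|\le K\mathcal E$, with $K$ depending on $c_0$, and then $\|D_p\|\le K\mathcal E$. This proves (4). ∎
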